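\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp lower bounds for linear-quadratic stochastic delayed control with random drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimal value $v(d,T)$ of $\E[X_T^2]$ for the system $dX_t=\alpha_{t-d}\,dS_t$, $X_0=1$, where $dS_t=\lambda_t\,dt+dW_t$, $S_0=0$, the drift $\lambda$ is adapted and the control vanishes before time $0$. Without delay this value can be zero. We prove that, if $\lambda$ is bounded until $S$ leaves some neighbourhood of $0$, then $v(d,T)\ge\exp(-(c_*+o(1))T/d)$ as $d\to0$ with $T$ fixed. Here $c_*=\max_{x\ge0}(w(x)-x/2)\approx0.102$ and $w$ is the Lambert function. This constant does not depend on the drift, and it is attained, for instance by $\lambda=-S^3$. For drifts that are only square integrable along paths we also find the sharp constant, which is about $0.49$. For $\lambda=-S$ there is a phase transition at $T=\pi/4$: the value stays of order one before this horizon, is of order $d^{1/4}$ at it, and decays exponentially in $1/d$ beyond it, at a rate given by a variational formula. These results determine, to leading exponential order for small delays, the best Markowitz frontier that a market with constant volatility can offer under execution delay.
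\end{abstract}

\tableofcontents

\section{Introduction}

A lag between a decision and its effect is common in networked control, in production planning and in trading, where an order reaches the market some time after it is sent. When the control multiplies the noise, as a portfolio does, the lag limits how accurately the state can be steered. Linear-quadratic problems with deterministic coefficients have been treated in two ways. The \emph{predictor method} replaces the state by a forecast of its value one delay ahead, see \cite{artstein} and, for control-dependent noise, \cite{zhangxu}. The \emph{lifting method} adds the memory of the control to the state and leads to infinite dimensional Riccati equations, see \cite{lm} and \cite{mwz}.

\cite{lm} minimize $\E[X_T^2]$ subject to $dX_t=\alpha_{t-d}(b\,dt+\sigma\,dW_t)$. Started from $X_0=1$ with no pending order, the value is their coefficient $P_{11}(0)$, which also determines the efficient frontier of the Markowitz problem with execution delay. Their Proposition 3.3 bounds $P_{11}(0)$ from below by iterating $a_{n+1}=a_n-d(b/\sigma)^2/a_n$ from $a_0=1$, once per delay period. The argument needs a constant drift, and it stops when the iterates cease to be positive, which restricts it to $T(b/\sigma)^2<1$.

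In this paper we ask how far such a lower bound can be extended, allowing any horizon and a random drift. Equivalently, we ask how much a favourable drift can improve the efficient frontier of a delayed investor. Without delay there is no limit. Mean reversion can make an investment problem degenerate at a finite horizon \citep{ko}, and for continuous prices the quadratic problem is nondegenerate exactly when there is an equivalent local martingale measure with square integrable density \citep{cc}.

It is known in particular models that a delay reduces such opportunities. \cite{ao} show that it makes the value of a portfolio problem finite in a market whose drift contains a local time. Exponential utility with delay is solved for Gaussian prices in \cite{dol25}. The work closest to ours in spirit is \cite{dol26}. For an Ornstein--Uhlenbeck price with speed $k$, started at its mean, it shows that the exponential certainty equivalent grows in the long run at the rate $k/(e^{2kd}-1)\sim1/(2d)$, whose leading term does not depend on $k$. In discrete time, \cite{rs} determine how fast a state can be driven to zero through independent random gains. To our knowledge, no sharp bound is available for the delayed quadratic problem with a general drift.

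\medskip
\noindent\textbf{Main contributions.} Let $v(d,T)$ be the minimal value of $\E[X_T^2]$ for $dX_t=\alpha_{t-d}\,dS_t$, $X_0=1$, with no control before time $0$, where $dS_t=\lambda_tdt+dW_t$ and $S_0=0$. The best Sharpe ratio satisfies $1+\mathrm{SR}^2=1/v(d,T)$. The volatility is constant throughout, and all limits are taken as $d\to0$ with $T$ fixed.
\begin{enumerate}
\item If $\lambda$ is bounded until $S$ leaves some neighbourhood of $0$, then
\[
\log v(d,T)\ge-\frac{c_*T}{d}-O\big(d^{-1/2}\log(1/d)\big),\qquad c_*\approx0.1022
\]
(Theorem \ref{T:main}). The drift may depend on the whole past and on other sources of randomness, and no growth condition is imposed.
\item The constant $c_*$ is optimal for every $T$. It is attained by a class of superlinear mean-reverting drifts that includes $-S^3$ and $1-e^{S}$, through one explicit feedback which is the same for the whole class (Theorem \ref{T:sharp}).
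\item Local boundedness cannot be dropped. If we only assume $\int_0^T\lambda_t^2dt<\infty$ a.s., the value is still positive, but the sharp constant becomes $c^\sharp\approx0.49$ (Theorem \ref{T:general}).
\item For $\lambda=-S$, the value is comparable to $(\pi/4-T+\sqrt d)^{1/2}$ when $T\le\pi/4$. When $T>\pi/4$, we have $-d\log v(d,T)\to I(T)>0$, where $I(T)$ is the value of a one dimensional variational problem (Theorem \ref{T:OU}).
\end{enumerate}
The main tool is a pathwise inequality for a predictor built on a moving drift (Lemma \ref{L:key}). It gives both upper and lower bounds without solving a Riccati equation.

\medskip
\noindent\textbf{Outline of the paper.} Section \ref{S:form} states the problem and explains where $c_*$ comes from. Section \ref{S:verif} contains the pathwise inequality and two verification results, and Section \ref{S:lower} the general lower bounds. Mean-reverting markets are treated in Section \ref{S:appl}. The proof for the Ornstein--Uhlenbeck case is in the appendix.

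\medskip
\noindent\textbf{Notations.} The Lambert function $w:\R_+\to\R_+$ is defined by $w(x)e^{w(x)}=x$. It is smooth and increasing, with $w''<0$, $x-x^2\le w(x)\le x$ and $e^{w(x)}\le1+x$. We set
\[
K(y)=w(y^2)-\frac{y^2}2,\qquad c_*=\max_{y\in\R}K(y)=K(y_*),
\]
where $y_*>0$ solves $w'(y_*^2)=1/2$. In terms of $w_*=w(y_*^2)=w(2e)-1\approx0.3748$, we have $c_*=w_*^2/(1+w_*)$. With $N$ a standard Gaussian variable, we also set
\[
c^\sharp=-2\inf_{y\in\R}\E\log|1+yN|.
\]
Decimal values are numerical evaluations and are not used in the proofs. The letters $c,C$ denote positive constants that do not depend on $d$ or on the control and may change from line to line.

\section{The control problem and a heuristic derivation}\label{S:form}

Let $(\Omega,\Fcal,\F,\P)$ satisfy the usual conditions, with $\Fcal_0$ trivial, and let $W$ be an $\F$-Brownian motion. We fix $T>0$ and a progressively measurable process $\lambda$ such that
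\begin{equation}\label{eq:standing}
\int_0^T\lambda_t^2\,dt<\infty\quad\text{a.s.}
\end{equation}
We write
\[
S_t=\int_0^t\lambda_s\,ds+W_t,\qquad \tau_\delta=\inf\{t\le T:|S_t|\ge\delta\},\qquad\inf\emptyset=\infty.
\]
For a delay $d>0$ the state is given by
\begin{equation}\label{eq:state}
dX_t=\alpha_{t-d}\,dS_t,\qquad X_0=1,\qquad\alpha=0\text{ on }[-d,0).
\end{equation}
As in \cite{lm}, the admissible set $\Acal$ consists of the progressively measurable $\alpha$ with $\E\int_0^T\alpha_t^2dt<\infty$ and $\E[\sup_{t\le T}X_t^2]<\infty$. The value is
\[
v(d,T)=\inf_{\alpha\in\Acal}\E[X_T^2].
\]
A constant volatility $\sigma\ne0$ can be absorbed in $\alpha$, so their model is the case $\lambda\equiv b/\sigma$. We denote by $a_t=\alpha_{t-d}$ the position held at time $t$, and by
\[
\|Z_t\|^2=X_t^2+\int_t^{t+d}a_s^2\,ds
\]
the squared norm of the extended state. It is $\Fcal_t$-measurable, and $\sup_{t\le T}\|Z_t\|^2$ is integrable for $\alpha\in\Acal$. Orders placed after $T-d$ do not affect $X_T$. In all lower bounds we may therefore restrict to the set $\Acal_0$ of admissible controls that vanish after $T-d$.

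\begin{remark}
The gains $\Pi=X_T-1$ form a vector space, and $\min_{s\in\R}\E[(1+s\Pi)^2]=\mathrm{Var}(\Pi)/\E[\Pi^2]$ for $\Pi\ne0$. Hence the supremum $\mathrm{SR}$ of $\E[\Pi]/\sqrt{\mathrm{Var}(\Pi)}$ satisfies $1+\mathrm{SR}^2=1/v(d,T)$. If $v(d,T)<1$, the infimum of the variance over gains with mean $z$ is
\begin{equation}\label{eq:frontier}
\frac{v(d,T)}{1-v(d,T)}\,z^2 .
\end{equation}
\end{remark}

We now give a heuristic argument, which is not used in the proofs. Define
\begin{equation}\label{eq:r}
r(y)=\frac{w(dy^2)}d,\qquad\text{so that}\qquad r(y)e^{d\,r(y)}=y^2,\qquad y^2-dy^4\le r(y)\le y^2 .
\end{equation}
For a constant drift $\vt$, the second moment of $X$ can be made to decay at the rate $r(\vt)$, see Remark \ref{R:const}. Now let $S$ be a Brownian motion and weight the cost by $\exp(yS_T/\sqrt d)$. This weight has total mass $\exp(y^2T/(2d))$, and after normalization it gives $S$ the drift $y/\sqrt d$. The best weighted cost is then about
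\[
\exp\Big(\frac{y^2T}{2d}\Big)\exp\Big(-\frac{w(y^2)T}d\Big)=\exp\Big(-\frac{K(y)T}d\Big).
\]
A market supplies such a weight through its density with respect to the Wiener measure. If this density has a thin enough tail, it lies below one of these exponentials for every value of $|y|$, up to a factor $e^{o(1/d)}$, and the investor can choose $|y|=y_*$. Without delay $w(y^2)$ is replaced by $y^2$ and the gain is unbounded. The difficulty is to show that no adaptive strategy, in any market with locally bounded drift, does better than the best exponential weight.

\section{Verification results}\label{S:verif}

Let $B$ be the sum of $W$ and an adapted absolutely continuous process. Let $\vt$ be a continuous adapted process such that
\begin{equation}\label{eq:decomp}
dS_t=(\vt_t+\zeta_t)\,dt+dB_t,\qquad d\vt_t=\mu_t\,dt+\nu_t\,dB_t,
\end{equation}
with $\int_0^T(\zeta_t^2+|\mu_t|+\nu_t^2)dt<\infty$ a.s. For a control $\alpha$ and a constant $g>0$, we set
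\[
J_t=\int_t^{t+d}a_s\,ds,\qquad Y_t=X_t+\vt_tJ_t,\qquad R_t=\int_t^{t+d}e^{(s-t)r(\vt_t)}a_s^2\,ds,
\]
and
\[
U_t=Y_t^2+gR_t .
\]
Thus $Y_t$ is the usual predictor of $X_{t+d}$, computed as if the drift were frozen at $\vt_t$. We have $U_0=1$ and $J_t^2\le d\,R_t$, and $U_T=X_T^2$ when $\alpha\in\Acal_0$. For $\eps\in(0,1/4]$ we define the error rate
\[
\Ecal_t=3\sqrt d\,|\mu_t|+\frac{\zeta_t^2+3d\,\nu_t^2}{\eps}.
\]
If $\zeta=\nu=0$, we also allow $\eps=0$ and omit the last term.

\begin{lemma}\label{L:key}
The process $U$ has a decomposition $dU_t=G_t\,dt+\tilde G_t\,dB_t$ with the following properties.
\begin{enumerate}
\item If $g=1-\eps$, then $G\ge-\big(\frac{r(\vt)}{1-\eps}+\Ecal\big)U$ for every control.
\item If $g=1+\eps$, then $G\le-\big(\frac{r(\vt)}{1+\eps}-\Ecal\big)U$ for the feedback
\begin{equation}\label{eq:feedback}
\alpha_t=-\frac{\vt_te^{-d\,r(\vt_t)}}{1+\eps}\Big(X_t+\vt_t\int_{t-d}^t\alpha_s\,ds\Big),\qquad0\le t\le T.
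\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R_t=\Rcal(t,\vt_t)$, where $\Rcal(t,y)=\int_t^{t+d}e^{(s-t)r(y)}a_s^2ds$. This random field is adapted, smooth in $y$ and absolutely continuous in $t$, with
\[
\partial_t\Rcal(t,y)=e^{d\,r(y)}\alpha_t^2-a_t^2-r(y)\Rcal(t,y).
\]
Let $f(z)=w(z^2)$. With $w=w(z^2)$, the identity $w'=e^{-w}/(1+w)$ gives
\[
f'(z)^2=\frac{4we^{-w}}{(1+w)^2}\le1,\qquad|f''(z)|=\frac{e^{-w}}{1+w}\Big|2-\frac{4w(2+w)}{(1+w)^2}\Big|\le2 .
\]
Since $(s-t)r(y)=\frac{s-t}df(\sqrt d\,y)$ and $0\le s-t\le d$, it follows that
\begin{equation}\label{eq:Rder}
|\partial_y\Rcal|\le\sqrt d\,\Rcal,\qquad|\partial_y^2\Rcal|\le3d\,\Rcal .
\end{equation}
Next, $J$ has derivative $\alpha_t-a_t$, so that \eqref{eq:decomp} gives
\[
dY_t=(\vt_t\alpha_t+\zeta_ta_t+\mu_tJ_t)\,dt+(a_t+\nu_tJ_t)\,dB_t .
\]
By It\^o's formula for $Y^2$ and the It\^o--Wentzell formula for $R$, we obtain $G=\mathbf I+\mathbf{II}+\mathbf{III}$, where $r=r(\vt)$ and
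\begin{align*}
\mathbf I&=2\vt Y\alpha+ge^{d\,r}\alpha^2-grR,\\
\mathbf{II}&=(1-g)a^2+2a(\zeta Y+\nu J),\\
\mathbf{III}&=2\mu YJ+\nu^2J^2+g\mu\,\partial_y\Rcal+\tfrac12g\nu^2\,\partial_y^2\Rcal .
\end{align*}
Completing the square and using \eqref{eq:r},
\[
\mathbf I=ge^{d\,r}\Big(\alpha+\frac{\vt e^{-d\,r}}gY\Big)^2-r\Big(\frac{Y^2}g+gR\Big).
\]
Hence $\mathbf I\ge-rU/g$ in the first case. In the second case the square vanishes and $\mathbf I\le-rU/g$.

In both cases $g\ge1/2$, so $J^2\le2d\,gR$, and the Cauchy--Schwarz inequality gives $(\zeta Y+\nu J)^2\le(\zeta^2+2d\,\nu^2)U$. Optimizing over $a$, we get $\mathbf{II}\ge-(\zeta^2+2d\,\nu^2)U/\eps$ in the first case and $\mathbf{II}\le(\zeta^2+2d\,\nu^2)U/\eps$ in the second. Finally, $2|YJ|\le\sqrt{2d}\,U$, \eqref{eq:Rder} and $\eps\le1/4$ give
\[
|\mathbf{III}|\le\Big((\sqrt2+1)\sqrt d\,|\mu|+\tfrac72d\,\nu^2\Big)U\le\Big(3\sqrt d\,|\mu|+\frac{d\,\nu^2}\eps\Big)U .
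\]
Adding the three estimates proves the lemma. When $\eps=0$ we have $\mathbf{II}=0$ and the terms in $\nu$ are absent.
\end{proof}

We apply the lemma after multiplying $U$ by a positive weight $L$. This weight plays the role of the opportunity process of \cite{ck}, and $\vt$ is chosen close to the drift that $S$ acquires under the corresponding change of measure.

\begin{proposition}[Lower verification]\label{P:lower}
Let $L$ be a positive It\^o process with $L_0=1$ and $dL_t=L_t(\beta_tdt+\eta_tdW_t)$. Let \eqref{eq:decomp} hold with $B=W-\int_0^\cdot\eta_tdt$, and take $g=1-\eps$. Let $\tau\le T$ be a stopping time such that, on $[0,\tau]$, the process $L(1+\vt^2)$ is bounded and
\begin{equation}\label{eq:sub}
\beta\ge r(\vt)+2\eps\vt^2+\Ecal .
\end{equation}
Then $\E[L_\tau U_\tau]\ge1$ for every $\alpha\in\Acal$.
\end{proposition}

\begin{proof}
By the product rule the drift of $LU$ under $\P$ is $L(G+\beta U)$, because the covariation of $L$ and $U$ cancels the drift of $B$. Since $r(\vt)/(1-\eps)\le r(\vt)+2\eps\vt^2$, Lemma \ref{L:key} shows that $LU$, stopped at $\tau$, is a local submartingale. The Cauchy--Schwarz inequality and $e^{w(x)}\le1+x$ give
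\begin{equation}\label{eq:UZ}
U_t\le2(1+d\,\vt_t^2)\|Z_t\|^2 .
\end{equation}
The stopped process is thus dominated by an integrable variable, and is a submartingale.
\end{proof}

\begin{proposition}[Upper verification]\label{P:upper}
Assume that $S$ is an $\F$-Brownian motion on $[0,T]$ under a probability $\Q$ equivalent to $\P$ on $\Fcal_T$, and that $D=d\P/d\Q$ is bounded. Let $\vt$ be bounded and satisfy \eqref{eq:decomp} with $B=S-\int_0^\cdot\vt_tdt$ and $\zeta=0$. Set $M_t=\exp(\int_0^t\vt\,dS-\frac12\int_0^t\vt^2ds)$. Then the feedback \eqref{eq:feedback} is admissible, and its state satisfies
\[
\E[X_T^2]\le\operatorname*{ess\,sup}\Big\{(1+d\,\vt_T^2)\,\frac D{M_T}\exp\Big(\int_0^T\Big(\Ecal_t-\frac{r(\vt_t)}{1+\eps}\Big)dt\Big)\Big\}.
\]
\end{proposition}

\begin{proof}
We construct the control one delay period at a time. If $\alpha$ is known up to time $jd$, then $X$ is known up to time $(j+1)d$. On that period \eqref{eq:feedback} is a pathwise linear Volterra equation with bounded coefficients. Its solution is adapted, and $\sup_{s\le t}|\alpha_s|$ is at most a deterministic multiple of $\sup_{s\le t}|X_s|$. By induction and the Burkholder--Davis--Gundy inequality, $\sup|X|$ and $\sup|\alpha|$ are square integrable under $\Q$, and hence under $\P$.

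Take $g=1+\eps$, $\beta=r(\vt)/(1+\eps)-\Ecal$ and $L=M\exp(\int_0^\cdot\beta_tdt)$. Under $\Q$ the drift of $LU$ is $L(G+\beta U)\le0$. As $LU$ is nonnegative, $\E_\Q[L_TU_T]\le1$. Moreover $X_T^2=(Y_T-\vt_TJ_T)^2\le(1+d\,\vt_T^2)U_T$. The claim follows from $\E[X_T^2]=\E_\Q[DX_T^2]$.
\end{proof}

\begin{remark}\label{R:const}
For a constant drift $\lambda$, take $\vt=\lambda$, $B=W$, $\eps=0$ and $L_t=e^{r(\lambda)t}$. The two proofs above, carried out under $\P$, give
\[
e^{-r(\lambda)T}\le v(d,T)\le(1+d\lambda^2)e^{-r(\lambda)T}\qquad\text{for all }d,T>0 .
\]
This is the classical predictor computation. It already shows that the value in \cite{lm} is positive without any restriction on the horizon.
\end{remark}

\section{Lower bounds for a random drift}\label{S:lower}

\subsection{Square integrable drifts}

We start with a rough estimate. It only uses the fact that, once the drift is removed, the state is conditionally Gaussian one delay ahead. For $q\in(0,1/2]$ let $h_q=\sup_{y\in\R}\E|1+yN|^{-q}\ge1$.

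If $x^2+y^2=1$, the law of $x+yN$ has a density on $[-1/2,1/2]$ that is bounded uniformly in $(x,y)$. Hence $\E|x+yN|^{-1/2}\le C_0$ for an absolute constant $C_0$. By scaling and Jensen's inequality,
\begin{equation}\label{eq:gauss}
\big(\E|x+yN|^{-q}\big)^{2/q}\le\frac{C_0^4}{x^2+y^2},\qquad(x,y)\ne(0,0).
\end{equation}
In particular $h_q$ is finite. For $|y|\ge C_0^2$ we get $\E|1+yN|^{-q}\le1$ and $\E\log|1+yN|\ge0$. For $|y|\le C_0^2$, the variables $\log|1+yN|$ have uniformly bounded exponential moments of orders $\pm1/2$. On this range $\E\log|1+yN|$ is therefore continuous, and $\E|1+yN|^{-q}=1-q\,\E\log|1+yN|+O(q^2)$ uniformly as $q\to0$. Thus the infimum defining $c^\sharp$ is attained, and
\begin{equation}\label{eq:hq}
\lim_{q\to0}\frac2q\log h_q=c^\sharp .
\end{equation}

\begin{lemma}\label{L:rough}
Let $\bar\tau$ be a stopping time with $\int_0^{\bar\tau\wedge T}\lambda_t^2dt\le\ell$ for a constant $\ell$. Let $\bar\Q$ be the Girsanov measure under which $\bar S=W+\int_0^{\cdot\wedge\bar\tau}\lambda_tdt$ is a Brownian motion on $[0,T]$. There is an absolute constant $c>0$ such that, for every $\alpha\in\Acal_0$, every stopping time $\tau\le\bar\tau\wedge T$ and every $q\in(0,1/2]$,
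\[
\E[X_T^2\mid\Fcal_\tau]\ge c\,e^{-\ell}\;\bar\Q(\bar\tau\ge T\mid\Fcal_\tau)^{2+2/q}\;h_q^{-2T/(qd)}\,\|Z_\tau\|^2 .
\]
\end{lemma}

\begin{proof}
We work on $\{\|Z_\tau\|>0\}$ and write $\bar\E_\tau$ for the conditional expectation under $\bar\Q$. Let $\bar X=1+\int_0^\cdot a\,d\bar S$, which equals $X$ up to time $\bar\tau$, and let $t_j=(\tau+jd)\wedge T$. The positions on $[t_j,t_{j+1}]$ are $\Fcal_{t_j}$-measurable. So, under $\bar\Q$ and given $\Fcal_{t_j}$, the variable $\bar X_{t_{j+1}}$ is Gaussian with mean $\bar X_{t_j}$ and variance $\int_{t_j}^{t_{j+1}}a_s^2ds$. We use \eqref{eq:gauss} for the first step and the definition of $h_q$ for the remaining steps, of which there are at most $T/d$. This gives
\[
\big(\bar\E_\tau|\bar X_T|^{-q}\big)^{2/q}\le C_0^4\,h_q^{2T/(qd)}\|Z_\tau\|^{-2}.
\]
Let $\bar D$ be the ratio of the values at $T$ and at $\tau$ of the density process of $\P$ with respect to $\bar\Q$. Then $1/\bar D$ is a $\bar\Q$-stochastic exponential times $\exp(\int_\tau^{\bar\tau\wedge T}\lambda_t^2dt)$, so $\bar\E_\tau[1/\bar D]\le e^\ell$. With $s=(2+2/q)^{-1}$, we have on $\{\bar\tau\ge T\}$
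\[
1=(\bar DX_T^2)^s\,(1/\bar D)^s\,(|\bar X_T|^{-q})^{2s/q}.
\]
The three exponents sum to one. H\"older's inequality yields
\[
\bar\Q(\bar\tau\ge T\mid\Fcal_\tau)^{2+2/q}\le\E[X_T^2\mid\Fcal_\tau]\;e^\ell\,\big(\bar\E_\tau|\bar X_T|^{-q}\big)^{2/q},
\]
which proves the lemma.
\end{proof}

\begin{theorem}\label{T:general}
Fix $T>0$. For every drift satisfying \eqref{eq:standing}, we have $v(d,T)>0$ for all $d>0$, and
\[
\liminf_{d\to0}d\log v(d,T)\ge-c^\sharp T .
\]
There is a model satisfying \eqref{eq:standing} for which $d\log v(d,T)\to-c^\sharp T$.
\end{theorem}

\begin{proof}
Let $\bar\tau$ be the first time at which $\int_0^t\lambda_s^2ds$ reaches $\ell$. For $\ell$ large, the event $\{\bar\tau\ge T\}$ has positive probability under $\P$, and hence under $\bar\Q$. The first two claims follow from Lemma \ref{L:rough} with $\tau=0$ and from \eqref{eq:hq}.

For the example, let $S$ be the canonical process under the Wiener measure $\Q$, with its augmented filtration, and let $y$ attain the infimum defining $c^\sharp$. For $n\ge2$ put $s_j=jT/n$ and $d_n=T/n-T/n^2$. For $0\le j<n$, hold the position $ynX_{s_j}/\sqrt T$ on the interval $(s_j+d_n,s_{j+1}]$, which has length $T/n^2$, and hold no position elsewhere. This strategy can be implemented with any delay $d\le d_n$. Its terminal state is
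\[
X_T^n=\prod_{j=0}^{n-1}(1+yN_{n,j}),
\]
where $N_{n,0},\dots,N_{n,n-1}$ are independent standard Gaussian variables under $\Q$. Markov's inequality with sixth moments gives $\Q\big(\log((X_T^n)^2)+c^\sharp n>n^{3/4}\big)\le Cn^{-3/2}$. By the Borel--Cantelli lemma,
\[
\Xi=\sup_{n\ge2}\,(X_T^n)^2\exp(c^\sharp n-n^{3/4})<\infty\qquad\Q\text{-a.s.}
\]
Let $\P$ have a density proportional to $1/(1+\Xi)$ with respect to $\Q$. This density is positive. By martingale representation and Girsanov's theorem, $S=\int_0^\cdot\lambda_tdt+W$ for a $\P$-Brownian motion $W$ and a drift satisfying \eqref{eq:standing}. The density is also bounded, so the strategies above are admissible. Therefore $v(d,T)\le C\exp(-c^\sharp n+n^{3/4})$ whenever $d\le d_n$. For the largest such $n$ we have $nd\to T$ as $d\to0$.
\end{proof}

\begin{remark}
The number $c^\sharp/2$ is the Shannon control capacity of a centred Gaussian gain in the sense of \citet[Theorem 3.4]{rs}, measured with natural logarithms. The strategies in the example are their discrete time strategies, executed in short bursts.
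\end{remark}

\subsection{Locally bounded drifts}

The market just constructed is tailored to reward trading at infinitely many time scales. As soon as the drift is bounded near the starting point, the constant drops from $c^\sharp$ to $c_*$.

\begin{theorem}\label{T:main}
Assume that there are constants $\delta,\Lambda>0$ such that $|\lambda_t|\le\Lambda$ for $t\le\tau_{2\delta}\wedge T$. Then there are $C,d_0>0$, depending only on $(\delta,\Lambda,T)$, such that
\[
v(d,T)\ge\exp\Big(-\frac{c_*T}d-\frac{C\log(1/d)}{\sqrt d}\Big),\qquad0<d\le d_0 .
\]
\end{theorem}

\begin{proof}
Set $\kappa=(2/\delta)\log(1/d)$, $\eps=\kappa\sqrt d$ and $\tau=\tau_\delta\wedge T$. We take $d$ so small that $\kappa\ge\Lambda$ and $\eps\le1/80$.

\emph{Step 1: the weight.} Let $\Phi(s)=\cosh(\kappa s)-1$ and
\[
L_t=\exp\big(\Gamma t-\Phi(S_t)\big),\qquad\vt_t=-\Phi'(S_t),\qquad\Gamma=\frac1d\sup_{x\ge0}\Big\{w(x)-\frac x2+20\eps(1+x)\Big\}.
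\]
The supremum is attained in the bounded interval where $w'\ge1/4$. Hence $\Gamma\le(c_*+C\eps)/d$. In the notation of Proposition \ref{P:lower}, It\^o's formula gives $\eta=\vt$, $\zeta=\lambda$ and
\[
\beta=\Gamma+\tfrac12\vt^2+\vt\lambda-\tfrac12\Phi''(S),\qquad\nu=-\Phi''(S),\qquad\mu=-\Phi''(S)(\vt+\lambda)-\tfrac12\Phi'''(S).
\]

\emph{Step 2: verification of \eqref{eq:sub} on $[0,\tau]$.} Put $H=|\vt|+\kappa$. Then $\Phi''(S)\le\kappa H$, $|\Phi'''(S)|=\kappa^2|\vt|\le\kappa H^2$ and $|\lambda|\le\kappa$. It follows that $|\nu|\le\kappa H$ and $|\mu|\le\frac32\kappa H^2$. Since $\kappa=\eps/\sqrt d$,
\[
\Ecal\le\frac{15}2\eps H^2+\frac\eps d,\qquad|\vt\lambda|+\frac12\Phi''(S)\le\frac32\kappa H\le\frac34\eps\Big(H^2+\frac1d\Big).
\]
Using $H^2\le2\vt^2+1/d$, we obtain
\[
r(\vt)+2\eps\vt^2+\Ecal-\beta\le r(\vt)-\frac12\vt^2+20\eps\Big(\vt^2+\frac1d\Big)-\Gamma\le0,
\]
where the last inequality is the definition of $\Gamma$ with $x=d\,\vt^2$. Both $L$ and $\vt$ are bounded on $[0,\tau]$, so Proposition \ref{P:lower} gives $\E[L_\tau U_\tau]\ge1$.

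\emph{Step 3: the exit term.} Let $\alpha\in\Acal_0$. On $\{\tau=T\}$ we have $L_\tau U_\tau\le e^{\Gamma T}X_T^2$. On $\{\tau<T\}$ we have $|S_\tau|=\delta$, and \eqref{eq:UZ} gives
\[
L_\tau U_\tau\le2e^{\Gamma T}(1+z^2)e^{1-z}\|Z_\tau\|^2,\qquad z=\cosh(\kappa\delta)\ge\frac1{2d^2}.
\]
We apply Lemma \ref{L:rough} with $\bar\tau=\tau_{2\delta}$, $\ell=\Lambda^2T$ and $q=1/2$. If $|\bar S_t-\bar S_\tau|<\delta$ on $[\tau,T]$, then $\bar\tau\ge T$. So $\bar\Q(\bar\tau\ge T\mid\Fcal_\tau)\ge\P(\sup_{t\le T}|W_t|<\delta)>0$, and the lemma yields $\E\|Z_\tau\|^2\le e^{C/d}\,\E[X_T^2]$. Consequently, for $d$ small enough,
\[
1\le e^{\Gamma T}\big(1+2(1+z^2)e^{1-z+C/d}\big)\E[X_T^2]\le2e^{\Gamma T}\E[X_T^2].
\]
The theorem follows from $\Gamma\le c_*/d+C\kappa/\sqrt d$.
\end{proof}

\begin{remark}[Several assets]
Theorem \ref{T:main} holds with the same $c_*$ when $W$ is a standard Brownian motion in $\R^n$, $\lambda$ and $\alpha$ are $\R^n$-valued, and all components have the delay $d$. Only $C$ and $d_0$ depend on $n$. Indeed, Lemma \ref{L:rough} is unchanged. In Lemma \ref{L:key} one uses scalar products, $r(y)=w(d|y|^2)/d$ and the Frobenius norm of $\nu$; the gradient and the Hessian of $z\mapsto w(|z|^2)$ still have operator norms at most $1$ and $2$. In the last proof one takes exit times from cubes and $\Phi(s)=\sum_i(\cosh(\kappa s_i)-1)$. Summing the estimates of Step 2 over the coordinates replaces $20\eps(1+x)$ by $20\eps(n+x)$, and in Step 3 the factor $1+z^2$ becomes $1+nz^2$.
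\end{remark}

\section{Applications to mean-reverting markets}\label{S:appl}

In this section $S$ solves
\begin{equation}\label{eq:gradient}
dS_t=-\Psi'(S_t)\,dt+dW_t,\qquad S_0=0,
\end{equation}
on $[0,T]$ without explosion, where $\Psi\in C^2(\R)$ and both $\Psi$ and $(\Psi')^2-\Psi''$ are bounded from below. Theorem \ref{T:main} applies. Since $\Psi'$ is locally bounded and Brownian motion does not explode, Girsanov's theorem, localized at exit times, gives an equivalent measure $\Q$ under which $S$ is a Brownian motion. By It\^o's formula,
\begin{equation}\label{eq:D}
D=\frac{d\P}{d\Q}=\exp\Big(\Psi(0)-\Psi(S_T)-\frac12\int_0^T\big((\Psi')^2-\Psi''\big)(S_t)\,dt\Big)\le Ce^{-\Psi(S_T)}.
\end{equation}
This density is bounded, so Proposition \ref{P:upper} applies as well.

\subsection{Superlinear mean reversion}

\begin{theorem}\label{T:sharp}
In the setting \eqref{eq:gradient}, assume in addition that $\Psi(s)/s^2\to\infty$ as $s\to+\infty$. Then, for every $T>0$,
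\[
\lim_{d\to0}d\log v(d,T)=-c_*T,
\]
and this exponential rate is achieved by the feedback
\begin{equation}\label{eq:universal}
\alpha_t=\frac{w_*}{y_*\sqrt d}\,X_t-\frac{w_*}d\int_{t-d}^t\alpha_s\,ds .
\end{equation}
The assumptions hold for $\lambda=-S^3$ and for $\lambda=1-e^S$. In the latter case,
\[
\log v(d,T)=-\frac{c_*T}d+O\big(d^{-1/2}\log(1/d)\big).
\]
\end{theorem}

\begin{proof}
The lower bounds come from Theorem \ref{T:main}. For the upper bounds, take $\vt\equiv-y_*/\sqrt d$ and $\eps=0$ in Proposition \ref{P:upper}. Then $\Ecal=0$, and \eqref{eq:feedback} reduces to \eqref{eq:universal} because $y_*^2e^{-w_*}=w_*$. Let $\Psi^*(z)=\sup_s(zs-\Psi(s))$. By \eqref{eq:D},
\[
\frac D{M_T}\le C\exp\Big(\Psi^*\big(y_*/\sqrt d\big)+\frac{y_*^2T}{2d}\Big).
\]
As $r(\vt)=w_*/d$, we get
\[
\E[X_T^2]\le C\exp\Big(\Psi^*\big(y_*/\sqrt d\big)-\frac{c_*T}d\Big).
\]
For every $n\ge1$ there is $C_n$ such that $\Psi(s)\ge n(s^+)^2-C_n$ on $\R$. Hence $\Psi^*(z)\le z^2/(4n)+C_n$ for $z\ge0$, and the limit follows.

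The two examples correspond to $\Psi(s)=s^4/4$ and $\Psi(s)=e^s-s$. Neither explodes, since $s\Psi'(s)\ge0$, and the other assumptions are immediate. In the second example $\Psi^*(z)\le(1+z)\log(1+z)$ for $z\ge0$, which gives the stated error.
\end{proof}

\begin{remark}
The feedback \eqref{eq:universal} depends neither on $\Psi$ nor on $T$. In every market covered by Theorem \ref{T:sharp} it reaches, to leading exponential order, the best frontier \eqref{eq:frontier} that any locally bounded drift can offer.
\end{remark}

\subsection{Linear mean reversion}

The Ornstein--Uhlenbeck process, $\Psi(s)=s^2/2$, is the borderline case, and the answer now depends on the horizon. Define
\begin{equation}\label{eq:I}
I(T)=\sup_{\theta\in H^1(0,T)}\Big\{\int_0^T\Big(K(\theta_t)-\frac12\dot\theta_t^2\Big)dt-\frac12\theta_T^2\Big\}.
\end{equation}

\begin{theorem}\label{T:OU}
Let $dS_t=-S_t\,dt+dW_t$ and $S_0=0$.
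\begin{enumerate}
\item There are absolute constants $c,C,d_0>0$ such that, for $0<T\le\pi/4$ and $0<d\le d_0$,
\[
c\Big(\frac\pi4-T+\sqrt d\Big)^{1/2}\le v(d,T)\le C\Big(\frac\pi4-T+\sqrt d\Big)^{1/2}.
\]
\item For every $T>\pi/4$ we have $I(T)>0$ and $c_*T-y_*^2/2\le I(T)\le c_*T$, and as $d\to0$,
\[
\log v(d,T)=-\frac{I(T)}d+O(d^{-1/3}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{A:OU}.
\end{proof}

\begin{remark}
As the delay vanishes, the best Sharpe ratio stays bounded if $T<\pi/4$, is of order $d^{-1/8}$ if $T=\pi/4$, and equals $\exp((I(T)+o(1))/(2d))$ if $T>\pi/4$. Since $I(T)/T\to c_*$ as $T\to\infty$, this one model already shows that no smaller constant can serve for all horizons in Theorem \ref{T:main}. For the drift $-kS$ with $k>0$, Brownian scaling replaces $(d,T)$ by $(kd,kT)$.
\end{remark}

\appendix

\section{Proof of Theorem \ref{T:OU}}\label{A:OU}

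We first derive one tool for upper bounds and one for lower bounds. We then apply them on each side of $\pi/4$.

\subsection{Two estimates}

By \eqref{eq:D}, $D=\exp\big(\frac12(T-S_T^2-\int_0^TS_t^2dt)\big)$. For a deterministic $\theta\in H^1(0,T)$ we have $\int_0^T\theta\,dS=\theta_TS_T-\int_0^T\dot\theta_tS_tdt$. Completing squares gives
\begin{equation}\label{eq:tangent}
D\exp\Big(\int_0^T\theta\,dS\Big)\le\exp\Big(\frac T2+\frac12\theta_T^2+\frac12\int_0^T\dot\theta_t^2dt\Big).
\end{equation}

For lower bounds we replace $w$ by a tangent line. Let $\hat w(m)=\sup_{x\ge0}(w(x)-mx)$. For $m\in[1/4,1]$ the maximizer solves $w'(x)=m$, so it is at most $C(1-m)$. Hence $\hat w$ is Lipschitz on $[1/4,1]$, and $\hat w(m)\le C(1-m)^2$ there.

\begin{lemma}\label{L:OUlower}
Let $\rho\in C^1([0,T],[0,1])$ be such that $m=\frac12(1-\rho^2+\dot\rho)$ takes values in $[1/2,1]$. For $\eps\in(0,1/40]$, set $\rho_\eps=\eps+(1-2\eps)\rho$ and $A=1/\rho_\eps$. Then
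\[
-\log v(d,T)\le\int_0^T\Gamma_t\,dt,\qquad\Gamma=\frac A2+\frac{8d\,A^2}\eps+\frac{\hat w(m-10\eps)}d .
\]
\end{lemma}

\begin{proof}
The assumptions imply $0\le\dot\rho\le2$. Therefore $m_\eps=\frac12(1-\rho_\eps^2+\dot\rho_\eps)\ge m-3\eps$. We apply Proposition \ref{P:lower} with $\tau=T$ and
\[
L_t=\exp\Big(\int_0^t\Gamma_sds-\frac12(A_t-1)S_t^2\Big),\qquad\vt=-AS .
\]
The process $L(1+\vt^2)$ is bounded, because $1/(1-\eps)\le A\le1/\eps$. It\^o's formula and $\dot A=-\dot\rho_\eps A^2$ give $\eta=-(A-1)S$, $\zeta=0$, $\nu=-A$, $\mu=-(1+\dot\rho_\eps)A\vt$ and
\[
\beta=\Gamma-\frac{A-1}2+\frac12(A^2-1-\dot A)S^2=\Gamma-\frac{A-1}2+m_\eps\vt^2 .
\]
By the definition of $\hat w$, we have $\hat w(m-10\eps)/d+(m-10\eps)\vt^2\ge r(\vt)$. Hence
\[
\beta\ge r(\vt)+7\eps\vt^2+\frac{8d\,A^2}\eps .
\]
On the other hand,
\[
\Ecal\le9\sqrt d\,A|\vt|+\frac{3d\,A^2}\eps\le5\eps\vt^2+\frac{8d\,A^2}\eps .
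\]
Thus \eqref{eq:sub} holds, and $1\le\E[L_TX_T^2]\le\exp(\int_0^T\Gamma_tdt)\,\E[X_T^2]$ for every $\alpha\in\Acal_0$.
\end{proof}

\subsection{Horizons $T>\pi/4$}

\emph{Step 1: the variational problem.} The inequality $K\le c_*$ and the test function $\theta\equiv y_*$ give $c_*T-y_*^2/2\le I(T)\le c_*T$. To see that $I(T)>0$, we use $K(y)=y^2/2+O(y^4)$ and a small parameter $\xi$. If $T>1$, the function $\theta\equiv\xi$ gives the value $\frac12\xi^2(T-1)+O(\xi^4)$. If $\pi/4<T\le1$, the function $\theta_t=\xi\cos t$ gives $\frac12\xi^2\cos T(\sin T-\cos T)+O(\xi^4)$. In both cases the leading term is positive.

Since $K$ is bounded from above, maximizing sequences are bounded in $H^1$, and a maximizer $\theta$ exists by the direct method. Replacing it by $|\theta|\wedge y_*$, we may assume $0\le\theta\le y_*$. It is a classical solution of the Euler--Lagrange problem
\begin{equation}\label{eq:EL}
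\ddot\theta=-\big(2w'(\theta^2)-1\big)\theta,\qquad\dot\theta_0=0,\qquad\dot\theta_T=-\theta_T .
\end{equation}
We claim that $0<\theta<y_*$ on $[0,T]$. The value $\theta_T=y_*$ is impossible, since $\theta$ would then exceed $y_*$ just before $T$. In any other case where $\theta_t\in\{0,y_*\}$, we have $\dot\theta_t=0$. As $0$ and $y_*$ are equilibria, $\theta$ would be constant, hence zero by the terminal condition. This contradicts $I(T)>0$.

\emph{Step 2: upper bound.} Apply Proposition \ref{P:upper} with $\vt=-\theta/\sqrt d$ and $\eps=0$, so that $\Ecal=3|\dot\theta|$. By \eqref{eq:tangent} for the function $\theta/\sqrt d$,
\[
\frac D{M_T}\le\exp\Big(\frac T2+\frac1{2d}\Big(\theta_T^2+\int_0^T(\dot\theta_t^2+\theta_t^2)\,dt\Big)\Big).
\]
Since $r(\vt)=w(\theta^2)/d$, we obtain $v(d,T)\le Ce^{-I(T)/d}$.

\emph{Step 3: lower bound.} Let $m=w'(\theta^2)\in(1/2,1)$ and $\rho=-\dot\theta/\theta$. By \eqref{eq:EL},
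\[
\dot\rho=\rho^2+2m-1,\qquad\rho(0)=0,\qquad\rho(T)=1 .
\]
So $\rho$ is increasing, satisfies the assumptions of Lemma \ref{L:OUlower}, and $\rho(t)\ge ct$. By concavity of $w$ we have $\hat w(m)=w(\theta^2)-m\theta^2$. Multiplying \eqref{eq:EL} by $\theta$ and integrating by parts gives $\int_0^T(2m-1)\theta^2dt=\int_0^T\dot\theta^2dt+\theta_T^2$. These two identities show that $\int_0^T\hat w(m)\,dt=I(T)$. As $A_t\le C/(\eps+t)$ and $\hat w$ is Lipschitz, Lemma \ref{L:OUlower} yields
\[
-\log v(d,T)\le\frac{I(T)}d+C\Big(\log\frac1\eps+\frac d{\eps^2}+\frac\eps d\Big).
\]
The choice $\eps=d^{2/3}$ proves the second part of the theorem.

\subsection{Horizons $T\le\pi/4$}

Let $\Delta=\pi/4-T$ and $\eps=\sqrt d\le1/40$. All constants in this subsection are absolute.

\emph{Step 1: lower bound.} Apply Lemma \ref{L:OUlower} with $\rho(t)=\tan(t+\Delta)$, for which $m=1$. We have $\rho_\eps(t)\ge(1-2\eps)(t+\Delta+\eps)$, $T+\Delta+\eps\le1$ and $\hat w(1-10\eps)\le C\eps^2$. Hence
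\[
-\log v(d,T)\le\frac1{2(1-2\eps)}\log\frac1{\Delta+\eps}+C\frac d{\eps^2}+C\frac{\eps^2}d\le\frac12\log\frac1{\Delta+\eps}+C,
\]
where we used that $\eps\log(1/\eps)$ is bounded.

\emph{Step 2: a mixture of exponential weights.} For the upper bound we let $\vt$ depend on the observed path. Set
\[
V_t=\int_0^t\cos s\,dS_s,\qquad u_t=\int_0^t\cos^2s\,ds\ge\frac t2,\qquad\bar u=\cos^2T+\int_0^T\sin^2s\,ds\ge\frac12 .
\]
Then $\bar u-u_T=\sqrt2\cos T\sin\Delta\in[0,\sqrt2\,\Delta]$. Taking $\theta_t=\xi\cos t$ in \eqref{eq:tangent} and optimizing over $\xi$ path by path, we get
\[
D\le\exp\Big(\frac T2-\frac{V_T^2}{2\bar u}\Big).
\]
Let $p=(\Delta+\sqrt d)^{-1/2}$, so that $\Delta p^2\le1$ and $\sqrt d\,p^2\le1$, and define
\[
F_t=\int_{-p}^p\exp\Big(\xi V_t-\frac12\xi^2u_t\Big)d\xi .
\]
Replacing $u_T$ by $\bar u$ in $F_T$ costs at most the bounded factor $\exp(p^2(\bar u-u_T)/2)$. Extending the integral to $\R$ then gives $F_T\le C\exp(V_T^2/(2\bar u))$. Thus $DF_T\le C$.

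Let $\bar\xi_t$ and $\Sigma_t$ be the mean and the variance of the probability density $F_t^{-1}\exp(\xi V_t-\frac12\xi^2u_t)$ on $[-p,p]$. We choose
\[
\vt_t=-\bar\xi_t\cos t,\qquad\text{so that }|\vt_t|\le p .
\]
Since $F_0=2p$ and $dF_t=-F_t\vt_t\,dS_t$, we have $2p/F_T=M_T\exp(\int_0^T\vt_t^2dt)$. Consequently,
\begin{equation}\label{eq:DM}
\frac D{M_T}\le\frac Cp\exp\Big(\int_0^T\vt_t^2dt\Big).
\end{equation}

\emph{Step 3: the error terms.} It\^o's formula gives $d\bar\xi_t=\Sigma_t\cos t\,(dS_t+\vt_tdt)$. With $dS_t=\vt_tdt+dB_t$, we find
\[
\nu_t=-\Sigma_t\cos^2t,\qquad\mu_t=\bar\xi_t\sin t-2\Sigma_t\vt_t\cos^2t .
\]
A Gaussian law conditioned on an interval has variance at most that of the unconditioned law \citep{bl}. Hence $\Sigma_t\le\min(p^2,2/t)$. It follows that $\int_0^T\Sigma_t^2dt\le4p^2$ and, as $T\le1$, that $\int_0^T\Sigma_tdt\le2p$. Therefore
\[
\int_0^T\Ecal_t\,dt\le3\sqrt d\,(p+4p^2)+12\sqrt d\,p^2\le C .
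\]
By \eqref{eq:r}, we also have
\[
\vt^2-\frac{r(\vt)}{1+\eps}\le d\,\vt^4+\eps\vt^2\le2,\qquad1+d\,\vt_T^2\le2 .
\]
Proposition \ref{P:upper} and \eqref{eq:DM} now give $v(d,T)\le C/p=C(\Delta+\sqrt d)^{1/2}$. This proves the first part of the theorem. \qed

\end{document}
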